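# Midpoints and Jensen's Inequality: A Short Regret Analysis for Leader-Follower Games with Policy Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who recommends a policy to a boundedly rational follower must learn both what to commit to and what the follower will obey. The paper *Learning to Incentivize on the Fly* (Anonymous, 2026) proves that its algorithm PROM does so with regret and incentive-compatibility violation $\widetilde{\mathcal O}(d^2\sqrt T)$. We give a short, self-contained proof for both planning schemes, with the algorithm and its bonuses unchanged. The proof rests on two deterministic facts. Evaluating the likelihood at a midpoint shows that any two members of the confidence set predict similar responses. Jensen's inequality shows that a quantal recommendation which is nearly obeyed is near the true quantal response. The second fact gives both the optimism of the bonus-based scheme and the bound on absolute regret. The only probabilistic tool is Markov's inequality.

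## 1 Introduction

Incentive compatibility (IC) asks that a follower be willing to do what the leader recommends. When the follower's rewards are hidden, the leader can meet this requirement only approximately while she learns. Anonymous (2026), called *the source paper* below, studies this problem in repeated leader-follower games. Its main result, Theorem 6.1, bounds the leader's regret and her cumulative IC violation (ICV) under two optimistic schemes. Its Theorem 6.2 and Corollary 6.3 then bound the absolute regret. We reprove these three results under the same numbers.

**Challenges** Three matters account for most of the original proof. (1) *Accuracy*: the confidence set is shown to be small by uniform Hellinger concentration over a covering net, and the result is converted to total variation by a second-order analysis of the KL divergence. (2) *Distribution shift*: the data come from responses influenced by recommendations, whereas the benchmark uses the quantal response, so the error analysis is done twice. (3) *Negative suboptimality*: absolute regret is handled by a separate perturbation theory for the IC constraint.

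**Contributions** We keep the standard outline of optimism followed by a potential argument, and replace these three parts. (1) *Accuracy is deterministic*: it follows from a midpoint identity that holds for every data sequence. The same device handles the leader's regression. (2) *One inequality removes the other two difficulties*: the distance from a quantal recommendation to the true quantal response is at most a constant times its ICV (Proposition 4.1). Appendix D.4 of the source paper regards a constant-factor comparison of this kind as unavailable. In the case that the algorithm needs, it follows from Jensen's inequality.

## 2 Related Work

The source paper's analysis, the only earlier proof we know, adapts that of Chen et al. (2023) for games without recommendations. From these two works we retain the outline and three elementary steps: bounding a variance by a Hellinger distance, comparing covariances by density ratios, and the matrix version of the elliptical potential argument (see Abbasi-Yadkori et al., 2011, for vectors). All three are proved below. Zhang (2026) obtains minimax rates for quantal Stackelberg learning with a different algorithm and no recommendations.

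Our proof that the confidence set contains the true parameter is the shrinking argument of Lee et al. (2024), which goes back to Blum & Kalai (1999). Lee et al. pass from likelihood sets to ellipsoids by self-concordance. We use instead the classical identity between the midpoint gap of an exponential family and the Bhattacharyya distance (Nielsen & Boltz, 2010; Nielsen & Nock, 2020). The closest use of that identity known to us is by Clerico et al. (2025, Theorem 2.4), who combine it with a martingale to build confidence sets around online predictions. The view of an entropic mirror step as a geometric interpolation, from which Proposition 4.1 starts, is also standard (Chopin et al., 2023).

## 3 Preliminaries and Problem Formulation

### 3.1 Leader-follower games

The action sets $\mathcal A,\mathcal B$ are finite, and $\phi:\mathcal A\times\mathcal B\to\mathbb R^d$ is a known feature map. As in the source paper, $\Theta=[0,1]^d$, and $r_\theta=\langle\phi,\theta\rangle$ takes values in $[0,1]$ for every $\theta\in\Theta$. Hence $\|\phi\|_2\le1$ and $\|\theta\|_2\le B_\Theta:=\sqrt d$. The leader's reward is $u=\langle\phi,\vartheta^*\rangle$ and the follower's is $r_{\theta^*}$, where the leader knows neither $\vartheta^*\in\Theta$ nor $\theta^*\in\Theta$.

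### 3.2 Response models

Fix $\eta>0$ and $\tau\ge0$, and put
$$\varepsilon=(\tau+\eta^{-1})^{-1},\qquad k=\eta/\varepsilon=1+\tau\eta .$$
For a commitment $\pi\in\Delta(\mathcal A)$, let $\phi^\pi(b)=\sum_a\pi(a)\phi(a,b)$. The *quantal response* and the *response to a recommendation* $y\in\Delta(\mathcal B)$ of full support are, respectively,
$$\mu_\theta^\pi(b)\propto e^{\eta\langle\phi^\pi(b),\theta\rangle},\qquad \nu_\theta^{\pi,y}(b)\propto y(b)^{\tau\varepsilon}e^{\varepsilon\langle\phi^\pi(b),\theta\rangle}. \tag{1}$$
In round $t$ the leader announces $(\pi_t,y_t)$. Actions $(a_t,b_t)$ are drawn from $\pi_t\otimes\nu_t$, where $\nu_t=\nu_{\theta^*}^{\pi_t,y_t}$. The leader sees both actions and $u_t=u(a_t,b_t)$.

**Notation** We write $\|x\|_V^2=x^\top Vx$ and $\mathrm{TV}(q,q')=\sum_b(q'(b)-q(b))_+$. The means of a $[0,1]$-valued function under $q$ and $q'$ differ by at most $\mathrm{TV}(q,q')$. Bounding the normalizing constant shows that
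$$q'\propto qe^f\ \text{ and }\ |f|\le c\quad\Longrightarrow\quad|\log(q'/q)|\le2c. \tag{2}$$

## 4 Incentive Compatibility and Equilibrium

### 4.1 Incentive compatibility and quantal response

The violation of a pair is $\mathrm{ICV}(\pi,y)=\mathrm{TV}(y,\nu_{\theta^*}^{\pi,y})$. The source paper observes that it vanishes exactly when $y=\mu_{\theta^*}^\pi$. The following quantitative version is proved in Appendix B.

**Proposition 4.1** (Stability of the fixed point)**.** *Let $\mu=\mu_\theta^\pi$, $\nu=\nu_\theta^{\pi,y}$ and $M=\max_b\mu(b)/y(b)$. Then $\nu=y$ if and only if $\mu=y$, and*
$$\mathrm{TV}(y,\mu)\le kM\,\mathrm{TV}(y,\nu).$$
*If $y$ is the quantal response for some commitment and some parameter in $\Theta$, then $M\le M_0:=\min\{e^{2\eta},|\mathcal B|e^\eta\}$.*

### 4.2 Suboptimality and absolute regret

By Proposition 4.1, the best value of an IC pair is $J^*=\max_\pi\langle u,\pi\otimes\mu_{\theta^*}^\pi\rangle$. Let $\pi^*$ attain it, and define
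$$\mathrm{SubOpt}(\pi,y)=J^*-\langle u,\pi\otimes\nu_{\theta^*}^{\pi,y}\rangle .$$
The regrets $\mathrm{Reg}(T)$, $\mathrm{Reg}^{\rm ICV}(T)$ and $\mathrm{Reg}^{\rm abs}(T)$ are the sums of $\mathrm{SubOpt}$, $\mathrm{ICV}$ and $|\mathrm{SubOpt}|$ over the pairs $(\pi_t,y_t)$, $t\le T$.

## 5 Methodology

This section recalls PROM from the source paper.

### 5.1 Reward function estimation

**Leader's reward** Let $\phi_i=\phi(a_i,b_i)$ and $\Lambda_t=I+\sum_{i<t}\phi_i\phi_i^\top$. Let $\widehat\omega_t$ minimize
$$F_t(\omega)=\sum_{i<t}(\langle\phi_i,\omega\rangle-u_i)^2+\|\omega\|_2^2$$
over $\Theta$ or over $\mathbb R^d$. Both versions appear in the source paper, and our proof covers both. Put $\Gamma_t^1=\alpha\|\phi\|_{\Lambda_t^{-1}}$, and let $\widetilde U_t$ be $\langle\phi,\widehat\omega_t\rangle+\Gamma_t^1$ truncated to $[0,1]$.

**Follower's reward** Define
$$\mathcal L_t(\theta)=-\sum_{i<t}\log\nu_\theta^{\pi_i,y_i}(b_i),\qquad \mathcal C_t=\{\theta\in\Theta:\mathcal L_t(\theta)\le\min_\Theta\mathcal L_t+\beta\},$$
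and let $\widehat\theta_t^{\rm MLE}$ minimize $\mathcal L_t$ over $\Theta$. Let $\Sigma^{\pi,y,\theta}$ be the covariance of $\phi^\pi$ under $\nu_\theta^{\pi,y}$, and let $V_t^\theta=I+\sum_{i<t}\Sigma^{\pi_i,y_i,\theta}$. The second bonus is
$$\Gamma_t^2(\pi,y;\theta)=2\big(\varepsilon\xi+C_\varepsilon^{(2)}\xi^2\big),\qquad \xi=\rho\sqrt{\operatorname{Tr}\big((V_t^\theta)^{-1}\Sigma^{\pi,y,\theta}\big)}. \tag{3}$$

**Constants** With $B_A=1+\eta^{-1}\log|\mathcal B|$, the algorithm uses
$$\rho^2=8(\varepsilon^{-1}+B_A)^2\beta+4B_\Theta^2,\qquad C_x^{(2)}=\tfrac12x^2e^{2xB_A}\big(2+xB_Ae^{2xB_A}\big),$$
$$C_{\rm ii}=e^{2\eta}|\mathcal B|^{\tau\varepsilon}\max\{C_\eta^{(2)}/C_\varepsilon^{(2)},\,k\}.$$
We need only the evident lower bounds
$$\rho^2\ge8(\varepsilon^{-1}+1)^2\beta+4B_\Theta^2,\qquad C_\varepsilon^{(2)}\ge\varepsilon^2e^{2\varepsilon},\qquad C_{\rm ii}\ge kM_0. \tag{4}$$

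### 5.2 Optimistic planning

**Scheme 1** chooses $(\widehat\theta_t,\pi_t)$ to maximize $\langle\widetilde U_t,\pi\otimes\mu_\theta^\pi\rangle$ over $\theta\in\mathcal C_t$ and $\pi\in\Delta(\mathcal A)$.

**Scheme 2** sets $\widehat\theta_t=\widehat\theta_t^{\rm MLE}$ and chooses $\pi_t$ to maximize
$$\langle\widetilde U_t,\pi\otimes\mu_{\widehat\theta_t}^\pi\rangle+C_{\rm ii}\,\Gamma_t^2(\pi,\mu_{\widehat\theta_t}^\pi;\widehat\theta_t).$$

In both schemes $\widehat\theta_t\in\mathcal C_t$, and the recommendation is $y_t=\mu_{\widehat\theta_t}^{\pi_t}$.

## 6 Main Results

The proofs are in Appendix A. Put
$$D=2d\log(1+T/d),\qquad G=\varepsilon\rho\sqrt{TD}+C_\varepsilon^{(2)}\rho^2D .$$

**Theorem 6.1** (Standard regret and ICV regret)**.** *Let $p\in(0,1)$, fix constants $C_1\ge3$ and $C_2\ge2$, and take*
$$\alpha=C_1d\sqrt{\log(6dT^2/p)},\qquad \beta\ge C_2d\log\big(3T(1+T)(1+\varepsilon T)/p\big).$$
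*For either scheme, with probability at least $1-p$,*
$$\mathrm{Reg}^{\rm ICV}(T)\le G,\qquad \mathrm{Reg}(T)\le4\alpha\sqrt{TD}+2\log(3/p)+(1+c)G,$$
*where $c=0$ for Scheme 1 and $c=2e^{4\varepsilon}C_{\rm ii}$ for Scheme 2. In particular, for $\beta=\widetilde{\mathcal O}(d)$, both regrets are $\widetilde{\mathcal O}(d^2\sqrt T)$.*

This is the original tuning, since $(1+T)(1+\varepsilon T)=1+\varepsilon T^2+(1+\varepsilon)T$. The conventions are also those of the source paper: $\widetilde{\mathcal O}$ is a one-sided bound that hides logarithms and constants determined by $\eta,\tau,|\mathcal B|$, and the rate refers to $\beta=\widetilde{\mathcal O}(d)$. Our explicit bounds have the form of its equations (37)–(39), with $e^{4\varepsilon}$ in place of $e^{4\varepsilon B_A}$.

**Theorem 6.2** (Absolute regret)**.** *A pair is optimal among IC pairs if and only if its $\mathrm{SubOpt}$ and $\mathrm{ICV}$ both vanish. For every sequence of pairs whose recommendations are quantal responses,*
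$$\mathrm{Reg}^{\rm abs}(T)\le\mathrm{Reg}(T)+2(1+kM_0)\,\mathrm{Reg}^{\rm ICV}(T).$$

The coefficient is bounded independently of $|\mathcal B|$. Since PROM recommends only quantal responses, the two theorems give the following.

**Corollary 6.3** (Absolute regret for PROM)**.** *Under the conditions of Theorem 6.1 with $\beta=\widetilde{\mathcal O}(d)$, either scheme has $\mathrm{Reg}^{\rm abs}(T)=\widetilde{\mathcal O}(d^2\sqrt T)$ with probability at least $1-p$.*

**The hypothesis on recommendations.** The source paper omits this hypothesis from the statement of its Theorem 6.2, but uses it through its Lemma C.5. Some such hypothesis is necessary. Take $\tau>0$, one leader action, two follower actions, $r_{\theta^*}=0$, $u=(1,0)$ and $y_t=(1-2^{-t},2^{-t})$. Then $\nu_t(2)\le\min\{1/2,2^{-t\tau\varepsilon}\}$ and $\mathrm{SubOpt}(\pi_t,y_t)=\nu_t(2)-1/2$. Thus $\mathrm{Reg}(T)\le0$ and $\mathrm{Reg}^{\rm ICV}(T)=O(1)$, while $\mathrm{Reg}^{\rm abs}(T)=T/2-O(1)$.

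**Comparison of the proofs.**

| Task | Source paper | This paper |
|---|---|---|
| Leader's estimate | Cited concentration bound | Midpoint identity |
| Accuracy of $\mathcal C_t$ | Hellinger concentration on a net (Lemma I.1) | Midpoint identity |
| Variance to total variation | Results J.1, J.2, J.4, J.5 | Inequality (9) |
| Optimism of Scheme 2 | Second error analysis (J.1, J.3, K.1) | Proposition 4.1 |
| Absolute regret | Results C.3–C.6 and Appendix F.4 | Proposition 4.1 |

## 7 Conclusion

Once the true parameter lies in the confidence set, a midpoint identity bounds the ICV of every pair that PROM might announce. Proposition 4.1 turns that one bound into optimism for Scheme 2 and into control of absolute regret. We have not considered the source paper's separate results on misspecified $\eta$ and $\tau$.

## A Regret Analysis of Main Theorems

### A.1 Auxiliary lemmas

The following lemmas assume the tuning of Theorem 6.1 and are proved in Appendix C. The first three are deterministic.

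**Lemma A.1** (Leader's estimate)**.** *For every $t$, $u\le\widetilde U_t\le u+2\Gamma_t^1$.*

**Lemma A.2** (Diameter of the confidence set)**.** *For all $\theta,\theta'\in\mathcal C_t$ and all $(\pi,y)$,*
$$\mathrm{TV}(\nu_\theta^{\pi,y},\nu_{\theta'}^{\pi,y})\le\tfrac12\Gamma_t^2(\pi,y;\theta).$$

**Lemma A.3** (Sums of bonuses)**.** *We have*
$$\sum_{t\le T}\Gamma_t^1(a_t,b_t)\le\alpha\sqrt{TD},\qquad \sum_{t\le T}\Gamma_t^2(\pi_t,y_t;\theta^*)\le2G,\qquad \sum_{t\le T}\Gamma_t^2(\pi_t,y_t;\widehat\theta_t)\le2e^{4\varepsilon}G.$$

**Lemma A.4** (Good event)**.** *With probability at least $1-2p/3$, we have $\theta^*\in\mathcal C_t$ for all $t\le T$, and*
$$\sum_{t\le T}\langle|\widetilde U_t-u|,\pi_t\otimes\nu_t\rangle\le2\sum_{t\le T}|\widetilde U_t-u|(a_t,b_t)+2\log(3/p).$$

### A.2 Proof of Theorem 6.1

Work on the event of Lemma A.4, and write $y_t^\pi=\mu_{\widehat\theta_t}^\pi$.

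**Step 1: IC violation.** By Proposition 4.1, $y_t^\pi=\nu_{\widehat\theta_t}^{\pi,y_t^\pi}$. Both $\theta^*$ and $\widehat\theta_t$ lie in $\mathcal C_t$, so Lemma A.2 gives
$$\mathrm{ICV}(\pi,y_t^\pi)\le\tfrac12\Gamma_t^2(\pi,y_t^\pi;\theta)\qquad\text{for all }\pi\text{ and }\theta\in\{\theta^*,\widehat\theta_t\}. \tag{5}$$
Take $\pi=\pi_t$ and $\theta=\theta^*$, and sum using Lemma A.3. This yields $\mathrm{Reg}^{\rm ICV}(T)\le G$.

**Step 2: Optimism.** Let $E_t=0$ in Scheme 1 and $E_t=C_{\rm ii}\Gamma_t^2(\pi_t,y_t;\widehat\theta_t)$ in Scheme 2. We claim that
$$J^*\le\langle\widetilde U_t,\pi^*\otimes\mu_{\theta^*}^{\pi^*}\rangle\le\langle\widetilde U_t,\pi_t\otimes y_t\rangle+E_t. \tag{6}$$
The first inequality follows from Lemma A.1. In Scheme 1, the second holds because $(\theta^*,\pi^*)$ is a candidate in the maximization. In Scheme 2, Proposition 4.1, (4) and (5) give
$$\mathrm{TV}(y_t^{\pi^*},\mu_{\theta^*}^{\pi^*})\le kM_0\,\mathrm{ICV}(\pi^*,y_t^{\pi^*})\le C_{\rm ii}\Gamma_t^2(\pi^*,y_t^{\pi^*};\widehat\theta_t).$$
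So the middle term of (6) is at most the scheme's objective at $\pi^*$, and hence at most its objective at $\pi_t$.

**Step 3: Summation.** Replacing $y_t$ by $\nu_t$ in the last inner product of (6) costs at most $\mathrm{ICV}(\pi_t,y_t)$. Therefore
$$\mathrm{SubOpt}(\pi_t,y_t)\le\langle\widetilde U_t-u,\pi_t\otimes\nu_t\rangle+\mathrm{ICV}(\pi_t,y_t)+E_t .$$
By Lemmas A.4, A.1 and A.3, the first terms sum to at most $4\alpha\sqrt{TD}+2\log(3/p)$. The second terms sum to at most $G$ by Step 1, and the third to at most $cG$ by Lemma A.3.

Finally, $\alpha\sqrt{TD}=\widetilde{\mathcal O}(d^{3/2}\sqrt T)$. If $\beta=\widetilde{\mathcal O}(d)$, then $\rho^2=\widetilde{\mathcal O}(d)$ and $G=\widetilde{\mathcal O}(d\sqrt T+d^2)$. $\square$

### A.3 Proof of Theorem 6.2

Zero ICV says that the pair is feasible, and zero suboptimality says that its value is $J^*$. This proves the first assertion.

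Now let $y$ be a quantal response, $\mu=\mu_{\theta^*}^\pi$ and $\nu=\nu_{\theta^*}^{\pi,y}$. Since $J^*\ge\langle u,\pi\otimes\mu\rangle$, the triangle inequality and Proposition 4.1 give
$$-\mathrm{SubOpt}(\pi,y)\le\mathrm{TV}(\nu,\mu)\le(1+kM_0)\,\mathrm{ICV}(\pi,y).$$
Apply $|x|=x+2(-x)_+$ and sum over the rounds. $\square$

## B Proof of Proposition 4.1

Since $\tau\varepsilon=1-1/k$, equation (1) says that $\nu/y\propto(\mu/y)^{1/k}$. In particular, $\nu=y$ if and only if $\mu=y$. As $k\ge1$ and $\mathbb E_y[\nu/y]=1$, Jensen's inequality gives
$$\frac\mu y=\frac{(\nu/y)^k}{\mathbb E_y[(\nu/y)^k]}\le\Big(\frac\nu y\Big)^k .$$
Hence, at every $b$,
$$1-\frac y\mu\le\log\frac\mu y\le k\log\frac\nu y\le k\Big(\frac\nu y-1\Big).$$
Multiplying by $\mu$ gives $\mu-y\le k(\mu/y)(\nu-y)$. Summing positive parts proves the inequality.

If $y$ is a quantal response, then $M\le e^{2\eta}$ by (2). Also $y\ge e^{-\eta}/|\mathcal B|$, so $M\le|\mathcal B|e^\eta$. $\square$

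## C Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma A.1

The quadratic part of $F_t$ is $\|\omega\|_{\Lambda_t}^2$, and the midpoint of $\vartheta^*$ and $\widehat\omega_t$ has value at least $F_t(\widehat\omega_t)$. Thus
$$\tfrac12\|\widehat\omega_t-\vartheta^*\|_{\Lambda_t}^2=F_t(\vartheta^*)+F_t(\widehat\omega_t)-2F_t\Big(\frac{\vartheta^*+\widehat\omega_t}2\Big)\le F_t(\vartheta^*)-F_t(\widehat\omega_t). \tag{7}$$
The right side is at most $F_t(\vartheta^*)=\|\vartheta^*\|_2^2\le d\le\alpha^2/2$. Cauchy–Schwarz gives $|\langle\phi,\widehat\omega_t\rangle-u|\le\Gamma_t^1$. This proves both inequalities before truncation, and truncation preserves them because $u\in[0,1]$. $\square$

### C.2 Proof of Lemma A.2

Let $\delta=\theta'-\theta$. For any pair $(\pi,y)$, write $\nu=\nu_\theta^{\pi,y}$, $\nu'=\nu_{\theta'}^{\pi,y}$ and $h=\log(\nu'/\nu)$. Then $h$ equals $\varepsilon\langle\phi^\pi,\delta\rangle$ plus a constant, and $|\langle\phi^\pi,\delta\rangle|\le1$. So $|h|\le2\varepsilon$ by (2), and $\operatorname{Var}_\nu h=\varepsilon^2\|\delta\|^2_{\Sigma^{\pi,y,\theta}}$.

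**Step 1: Past rounds.** By (1), the response at the midpoint $(\theta+\theta')/2\in\Theta$ is $\sqrt{\nu\nu'}/Z$, where $Z=\sum_b\sqrt{\nu(b)\nu'(b)}$. Let $Z_i$ be this number for the pair $(\pi_i,y_i)$. The definition of $\mathcal C_t$ gives
$$2\beta\ge\mathcal L_t(\theta)+\mathcal L_t(\theta')-2\mathcal L_t\Big(\frac{\theta+\theta'}2\Big)=-2\sum_{i<t}\log Z_i, \tag{8}$$
where the terms involving the observed actions have cancelled. Since $|e^x-1|\ge|x|/(1+|x|)$,
$$-2\log Z\ge2-2Z=\mathbb E_\nu(e^{h/2}-1)^2\ge\frac{\mathbb E_\nu h^2}{4(1+\varepsilon)^2}\ge\frac{\|\delta\|^2_{\Sigma^{\pi,y,\theta}}}{4(\varepsilon^{-1}+1)^2}.$$
Insert this in (8) and use $\|\delta\|_2\le2B_\Theta$ and (4). The result is $\|\delta\|_{V_t^\theta}\le\rho$.

**Step 2: An arbitrary pair.** Let $x=\phi^\pi-\mathbb E_\nu\phi^\pi$ and $g=h-\mathbb E_\nu h=\varepsilon\langle x,\delta\rangle$, so that $|g|\le2\varepsilon$. Cauchy–Schwarz gives $g^2\le\varepsilon^2\rho^2\,x^\top(V_t^\theta)^{-1}x$. Hence $\mathbb E_\nu g^2\le\varepsilon^2\xi^2$, with $\xi$ as in (3).

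By Jensen's inequality, $\mathbb E_\nu h\le\log\mathbb E_\nu e^h=0$, so $h\le g$. Therefore
$$\mathrm{TV}(\nu,\nu')=\mathbb E_\nu(e^h-1)_+\le\mathbb E_\nu(e^g-1)_+\le\mathbb E_\nu\big[|g|+e^{2\varepsilon}g^2\big]\le\varepsilon\xi+\varepsilon^2e^{2\varepsilon}\xi^2. \tag{9}$$
By (4), this is at most $\frac12\Gamma_t^2(\pi,y;\theta)$. $\square$

### C.3 Proof of Lemma A.3

Let $X_t\succeq0$ have trace at most $1$. Put $V_t=I+\sum_{i<t}X_i$ and $w_t=\operatorname{Tr}(V_t^{-1}X_t)\in[0,1]$. Then
$$\frac{\det V_{t+1}}{\det V_t}=\det\big(I+V_t^{-1/2}X_tV_t^{-1/2}\big)\ge1+w_t\ge e^{w_t/2}.$$
The AM–GM inequality gives $\det V_{T+1}\le(1+T/d)^d$. So $\sum_tw_t\le D$ and $\sum_t\sqrt{w_t}\le\sqrt{TD}$. The choices $X_t=\phi_t\phi_t^\top$ and $X_t=\Sigma^{\pi_t,y_t,\theta^*}$ give the first two bounds.

For any $\theta\in\Theta$, the ratio $\nu_\theta^{\pi,y}/\nu_{\theta^*}^{\pi,y}$ lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$ by (2). Since $\operatorname{Var}f=\min_m\mathbb E(f-m)^2$, it follows that
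$$\Sigma^{\pi,y,\theta}\preceq e^{2\varepsilon}\Sigma^{\pi,y,\theta^*},\qquad V_t^\theta\succeq e^{-2\varepsilon}V_t^{\theta^*}.$$
Replacing $\theta^*$ by $\theta$ therefore multiplies $\xi^2$, and hence $\Gamma_t^2$, by at most $e^{4\varepsilon}$. This gives the third bound. $\square$

### C.4 Proof of Lemma A.4

For each fixed $\theta$, the likelihood ratio $e^{\mathcal L_t(\theta^*)-\mathcal L_t(\theta)}$ has mean $1$, by successive conditioning. As $\Theta$ has volume $1$, Markov's inequality and a union bound show that, with probability at least $1-p/3$,
$$\int_\Theta e^{\mathcal L_t(\theta^*)-\mathcal L_t(\theta)}\,d\theta\le3T/p\qquad\text{for all }t\le T.$$
Let $s=1/(1+\varepsilon T)$. The cube $(1-s)\widehat\theta_t^{\rm MLE}+s\Theta\subseteq\Theta$ has volume $s^d$. On it, $|r_\theta-r_{\widehat\theta_t^{\rm MLE}}|\le s$, so (2) gives $\mathcal L_t(\theta)\le\min_\Theta\mathcal L_t+2\varepsilon sT\le\min_\Theta\mathcal L_t+2$. Restricting the integral to this cube yields
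$$\mathcal L_t(\theta^*)-\min_\Theta\mathcal L_t\le2+d\log(1+\varepsilon T)+\log(3T/p)\le\beta,$$
where the last step uses $C_2\ge2$ and $\log3+2\log2>2$.

Next, let $Y_t=|\widetilde U_t-u|(a_t,b_t)\in[0,1]$, and let $\bar Y_t$ be its mean given the past. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-Y_t}$ is at most $e^{-\bar Y_t/2}$. Thus $\mathbb E\exp\sum_t(\bar Y_t/2-Y_t)\le1$. By Markov's inequality, $\sum_t\bar Y_t\le2\sum_tY_t+2\log(3/p)$ with probability at least $1-p/3$. $\square$

**Remark C.1** (Noisy rewards)**.** The source paper's leader observes her reward exactly. The unused probability $p/3$ also covers conditionally $1$-sub-Gaussian noise in $u_t$, by the Gaussian mixture argument of Abbasi-Yadkori et al. (2011).

Put $\ell_t(\omega)=F_t(\omega)-\|\omega\|_2^2$. Sub-Gaussianity gives $\mathbb E\,e^{(\ell_t(\vartheta^*)-\ell_t(\omega))/2}\le1$ for each $\omega$. Integrating over $\omega\sim N(0,I)$ shows that $(\det\Lambda_t)^{-1/2}e^{(\ell_t(\vartheta^*)-\min_{\mathbb R^d}F_t)/2}$ has mean at most $1$. So, with probability at least $1-p/3$, the right side of (7) is at most
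$$d+D/2+2\log(3T/p)\le4d\log(6dT^2/p)\le\alpha^2/2$$
for all $t\le T$. Lemma A.1 holds on this event, and the rest of the proof is unchanged.
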